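# Realistic Explanations of Neural Network Decisions Can Be Approximated in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A rate-distortion explanation keeps a few input features and randomises the others without changing the classifier score much. The smallest such set is NP-hard to approximate. We consider the problem on random inputs and add the constraint that the partly randomised inputs still look like data. The problem then admits a polynomial-time approximation, for every classifier and with black-box access only. For independent features, suppose that some explanation method, however expensive, keeps $k$ features on average, has distortion $D$, and moves the input distribution by $\gamma$ in total variation. Our algorithm keeps $O(k^5/\varepsilon^7)$ features on average, does not move the distribution at all, and has distortion at most $2D+10\gamma+\varepsilon$. The factor two and the linear dependence on $\gamma$ are optimal among methods whose selection carries no hidden information. We also prove a guarantee for subpopulations of inputs, and extend the main result to continuous masks and to exponentially mixing random fields.

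## 1 Introduction

One way to explain a decision is to name a few input features that suffice to reproduce it. Macdonald, Wäldchen, Hauch and Kutyniok [1] formalised this as a rate-distortion problem. They proved that, in dimension $d$, the smallest sufficient set cannot be efficiently approximated within $d^{1-\alpha}$ for any $\alpha>0$ unless $\mathsf P=\mathsf{NP}$ (see also [2]). This left a choice between heuristics and a restricted problem. Restricting the classifier helps little, since strong inapproximability persists for decision trees [3].

There is also a second difficulty. An optimised mask can create evidence that was absent from the input [4, 5], or encode the prediction in the choice of features [6, 7].

Two positive results for black-box classifiers are closest to ours. Blanc, Lange and Tan [8] explain most uniformly random binary inputs with sets of size polynomial in the average size of *zero-error* explanations. Their analysis also covers classifiers close to a shallow decision tree. Koriche and Bounia [9] find a near-optimal set of $k$ features, *common to all inputs*, in time exponential in $k$. Neither result competes with general input-dependent explanations of positive distortion, which are the subject of [1].

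We show that, on random inputs, excluding artefacts also removes the computational obstacle. Section 2 adds a realism constraint to the framework. Section 3 proves that one efficient algorithm competes with every method satisfying it. Section 4 treats the continuous relaxation of [1] and dependent features. Section 5 shows that the losses in distortion are necessary.

The algorithm is a variant of greedy noise stabilisation [8, 10], and we use the hybrid argument of O'Donnell, Saks, Schramm and Servedio [11]. The new part is the proof that realistic explanations can be simulated by reading features one at a time. Its closest relatives convert Boolean certificates [12] or fractional subcube partitions [13] into decision trees, and we borrow their strategy of reading frequently used variables. The recently proved Aaronson–Ambainis conjecture [14, 15] gives such trees for bounded low-degree polynomials on the cube. We do not use it: our functions live on arbitrary product spaces and need not be bounded.

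**Notation.** The classifier $\Phi\colon\mathbb R^d\to[0,1]$ is any measurable function. The signal $\mathbf x$ is drawn from a distribution $\mathcal V$, which is a product distribution except in Section 4.2. We write $\mathbf x_A$ for the components in $A\subseteq[d]$, $u_+=\max\{u,0\}$, and $d_{\rm TV}$ for total variation distance. Expectations of functions of the signal are taken under $\mathcal V$.

## 2 Rate-distortion-perception viewpoint

For $S\subseteq[d]$, the *obfuscation* of $\mathbf x$ is $\mathbf y=(\mathbf x_S,\mathbf n_{S^c})$, with independent noise $\mathbf n\sim\mathcal V$. As in [1], the distortion at $\mathbf x$ is
$$D_{\mathbf x}(S)=\tfrac12\,\mathbb E_{\mathbf n}\big(\Phi(\mathbf x)-\Phi(\mathbf y)\big)^2 .$$
For $\{0,1\}$-valued $\Phi$, the set $S$ is *$\delta$-relevant* if $D_{\mathbf x}(S)\le(1-\delta)/2$.

**Definition 1.** An *explainer* is a random set $S\subseteq[d]$ with an arbitrary joint distribution with $\mathbf x$. Its *rate* is $\mathbb E|S|$ and its *distortion* is $D(S)=\mathbb E D_{\mathbf x}(S)$. It is

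- *$\gamma$-realistic* if the law of $\mathbf y$ is within total variation distance $\gamma$ of $\mathcal V$;
- *honest* if $(S,\mathbf y)$ has the same law as $(S,\mathbf x)$.

Realism is the perception constraint that Blau and Michaeli [16] introduced for lossy compression. It concerns only the marginal law of $\mathbf y$. A realistic explainer may inspect the whole signal, know the prediction, and use unlimited computation.

Honesty is stronger. It says that $\mathbb P(S=A\mid\mathbf x)$ depends only on $\mathbf x_A$, so the selection reveals nothing about the discarded features. This is the notion of a local set from [17], and it excludes the encoding studied in [7].

An explainer is *sequential* if it reads components one at a time and outputs those it has read. Each choice, including the choice to stop, depends only on the values read so far and on an independent random seed. Its *transcript* $\mathcal L$ consists of the seed and the positions and values read. Given $\mathcal L$, the unread components retain their product law. Hence a sequential explainer $T$ is honest, and
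$$D(T)=\mathbb E\operatorname{Var}(\Phi\mid\mathcal L).\tag{1}$$

## 3 Complexity theoretic analysis

### 3.1 Problem formulation and results

**Definition 2.** The REALISTIC-EXPLANATION problem is the following.

GIVEN: Evaluations of $\Phi$, samples from $\mathcal V$, a signal $\mathbf x$, and a rate $k\ge1$.

FIND: A small set $T$ whose distortion, averaged over $\mathbf x$, is comparable to that of the best realistic explainer of rate $k$.

**Theorem 1.** For $k\ge1$ and $\varepsilon\in(0,1)$ there is a sequential explainer $T$, computed by one algorithm for all $\Phi$ and all product distributions $\mathcal V$, with the following properties.

1. Its rate is $O(k^5/\varepsilon^7)$, and $|T|=O(k^5/\varepsilon^8)$ always.
2. It uses $\operatorname{poly}(k/\varepsilon)\log^2(2d)$ evaluations of $\Phi$ and samples from $\mathcal V$, with $O(d)$ further operations per evaluation.
3. For every $\gamma$ and every $\gamma$-realistic explainer $S$ of rate at most $k$,
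$$D(T)\le 2D(S)+10\gamma+\varepsilon .$$

In particular, the size of the explanation does not depend on $d$ or on the network.

A classifier may have short explanations on only some of its inputs. The same algorithm is competitive on those inputs, whatever happens on the others.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $S$ be an explainer of any rate such that the laws of $(S,\mathbf x)$ and $(S,\mathbf y)$ are within total variation distance $2^{-C/\varepsilon^2}$. Let $\mathcal E$ be any event determined by $(S,\mathbf x_S)$ on which $|S|\le k$. Then the explainer $T$ of Theorem 1 satisfies
$$\mathbb E[D_{\mathbf x}(T)\mathbf 1_{\mathcal E}]\le\mathbb E[D_{\mathbf x}(S)\mathbf 1_{\mathcal E}]+\varepsilon .$$

For example, let $\Phi$ be binary and $S$ honest. Let $\mathcal E$ be the event that $|S|\le k$ and that $\Phi(\mathbf y)$ has variance at most $1-\delta$ given $(S,\mathbf x_S)$. Markov's inequality then gives, for $\delta'<1$,
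$$\mathbb P\big(|S|\le k,\ S\text{ is }\delta\text{-relevant},\ T\text{ is not }\delta'\text{-relevant}\big)\le\frac{2(1-\delta+\varepsilon)}{1-\delta'} .$$

The proofs have three parts. We first read components until none has much influence on a smoothed classifier. We then prove a concentration lemma for densities of obfuscations. Finally, we deduce that a short realistic explanation says almost nothing about the score beyond what has already been read.

Throughout, we fix
$$\eta=\frac{\varepsilon}{40},\qquad \beta=\frac\eta k,\qquad \tau=\frac{\eta^2}{4k},\qquad \sigma=\Big(\frac{\eta\tau}{k}\Big)^2,\qquad N=\Big\lceil\frac1{\beta\sigma\eta}\Big\rceil .$$
Thus $1/(\beta\sigma)=16k^5/\eta^7$.

### 3.2 The algorithm

Suppose that some components have been read. Let $\mathbf z$ agree with $\mathbf x$ on these and be freshly sampled elsewhere. Obtain $\mathbf z'$ from $\mathbf z$ by resampling each unread component independently with probability $\beta$. For a set $B$ of unread components, obtain $\mathbf z''$ from $\mathbf z'$ by resampling all of $B$. Conditionally on the current transcript, define the *potential* and the *score*
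$$\Psi=\mathbb E|\Phi(\mathbf z)-\Phi(\mathbf z')|,\qquad J(B)=\mathbb E|\Phi(\mathbf z)-\Phi(\mathbf z'')|-\Psi .$$
For the analysis, put $f_t=\mathbf 1\{\Phi>t\}$ and $g_t(\mathbf z)=\mathbb E[f_t(\mathbf z')\mid\mathbf z]$. Let $\mathbf z^{(i)}$ denote $\mathbf z$ with component $i$ resampled.

**Lemma 3.** We have $0\le\Psi\le\frac12$, and the following hold.

(a) The score is non-negative and increasing in $B$. The scores of disjoint sets sum to at most $1/\beta$.

(b) $\int_0^1\mathbb E|g_t(\mathbf z)-g_t(\mathbf z^{(i)})|\,dt\le\sqrt{J(\{i\})}$.

(c) Reading component $i$ lowers $\Psi$ in expectation by at least $\beta J(\{i\})$.

*Proof.* We use the orthogonal decomposition $f_t=\sum_Af_t^A$ over sets of unread components [18, Chapter 8]. Here $f_t^A$ depends only on the components in $A$, and it vanishes when any one of them is averaged out. Put $a_A=2\int_0^1\|f_t^A\|_2^2\,dt$. Since $\operatorname{Var}f_t\le\frac14$, we have $\sum_{A\ne\emptyset}a_A\le\frac12$.

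The identity $|\Phi(\mathbf z)-\Phi(\mathbf z')|=\int_0^1(f_t(\mathbf z)-f_t(\mathbf z'))^2dt$ gives
$$\Psi=\sum_A\big(1-(1-\beta)^{|A|}\big)a_A,\qquad J(B)=\sum_{A\cap B\ne\emptyset}(1-\beta)^{|A|}a_A .$$
This proves the bound on $\Psi$. It also proves (a), because $A$ meets at most $|A|$ disjoint sets and $|A|(1-\beta)^{|A|}\le1/\beta$.

Part (b) follows by Cauchy–Schwarz from
$$\int_0^1\mathbb E\big(g_t(\mathbf z)-g_t(\mathbf z^{(i)})\big)^2dt=\sum_{A\ni i}(1-\beta)^{2|A|}a_A\le J(\{i\}).$$

For (c), let $\Psi_0$ be the expected potential after reading $i$. It equals the present potential conditioned on $i$ not being resampled. Hence $\Psi=(1-\beta)\Psi_0+\beta(\Psi+J(\{i\}))$, which gives $\Psi-\Psi_0=\beta J(\{i\})/(1-\beta)$. ∎

**Algorithm.** Start with $T=\emptyset$ and perform at most $N$ rounds of the following.

1. Search the unread components by repeated halving, starting with a single block containing all of them. Estimate the score of each visited block to within $\sigma/4$. A block *survives* if its estimate is at least $3\sigma/4$. Visit only the halves of surviving blocks.
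2. Stop as soon as more than $2/(\beta\sigma)$ blocks survive on one level. Also stop if no singleton survives.
3. Otherwise, read a surviving singleton and add it to $T$.

The halving search follows the Goldreich–Levin algorithm [18, Chapter 3]. In total it makes $M=O(N\log(2d)/(\beta\sigma))$ estimates. By Hoeffding's inequality, $O(\sigma^{-2}\log(M/\eta))$ samples per estimate make all of them accurate with probability at least $1-\eta$. This proves part 2 of Theorem 1.

From now on, $\mathcal L$ is the final transcript, and $g_t$ is defined with respect to it. We call $\mathcal L$ *regular* if $J(\{i\})\le\sigma$ for every unread $i$.

**Lemma 4.** The transcript is regular with probability at least $1-2\eta$, and $\mathbb E|T|\le2/(\beta\sigma)+1$.

*Proof.* Call a round *good* if it reads a component of score at least $\sigma/2$. By Lemma 3, no round increases the expected potential, and a good round lowers it by at least $\beta\sigma/2$. The expected number of good rounds is therefore at most $1/(\beta\sigma)$. In particular, $N$ good rounds occur with probability at most $\eta$.

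Suppose that all estimates are accurate. Then every surviving block has score at least $\sigma/2$. So every component is read in a good round, and by Lemma 3(a) no level has too many survivors. Moreover, a component of score at least $\sigma$ survives together with all blocks containing it. If fewer than $N$ components are read, the transcript is therefore regular.

Finally, $\mathbb E|T|\le1/(\beta\sigma)+\eta N$. ∎

This proves part 1 of Theorem 1. We will exploit regularity through the following form of the inequality of [11].

**Lemma 5.** Let $h\in[0,1]$ be determined by the transcript of a deterministic sequential procedure on a product space, and let $r_i$ be the probability that it reads component $i$. For every bounded $g$,
$$|\operatorname{Cov}(h,g)|\le\tfrac12\sum_ir_i\,\mathbb E|g(\mathbf z)-g(\mathbf z^{(i)})| .$$

*Proof.* Run the procedure on $\mathbf z$. Let $\mathbf z_j$ be $\mathbf z$ with the first $j$ components read replaced by fresh samples, and let $\mathbf z_*$ be the last of these points. Given the transcript, $\mathbf z_*$ has the original product law. Thus
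$$\operatorname{Cov}(h,g)=\mathbb E\big[(h(\mathbf z)-\tfrac12)(g(\mathbf z)-g(\mathbf z_*))\big].$$
The first $j-1$ answers determine whether there is a $j$-th read, and its position. Given these answers, $\mathbf z_{j-1}$ has the original product law, and $\mathbf z_j$ arises by resampling that position. The triangle inequality finishes the proof. ∎

### 3.3 Concentration of patch sums

A *patch* is a non-negative integrable function $u$ together with a set $A$, its *scope*, such that $u$ depends only on the components in $A$. A *patch sum* is a finite sum $U=\sum_eu_e$ of patches with scopes $A_e$. The *load* of component $i$ is
$$q_i=\sum_{e:\,i\in A_e}\mathbb Eu_e ,$$
and the *total load* is $\sum_iq_i$.

Every explainer gives a patch sum. Put $p_A=\mathbb P(S=A\mid\mathbf x_A)$. On the event $S=A$, the obfuscation has density $p_A$ with respect to $\mathcal V$. Hence $\mathbf y$ has density $Z=\sum_Ap_A$. The total load of $Z$ is the rate, and $\gamma$-realism means $\mathbb E|Z-1|\le2\gamma$.

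The next lemma is the central step. When all loads are small, planting one patch into a signal hardly disturbs the others. Different parts of a patch sum therefore cannot cancel each other's fluctuations.

**Lemma 6.** Let $U$ and $W$ be patch sums on a product space, and suppose that all loads $q_i$ of $Z=U+W$ are at most $\tau$.

(a) $\displaystyle\mathbb E(U-\mathbb EU)_+\le\frac\eta4+\mathbb E(Z-\mathbb EZ)_++\frac\tau\eta\sum_iq_i$.

(b) If all scopes in $U$ have size at most $k$, and $\ell=\lceil\eta^{-2}\rceil$, then
$$\mathbb E(U-\mathbb EU)_+\le5\eta+\frac{2^{\ell+3}}\eta\,\mathbb E(U-1)_+ .$$

*Proof.* Let $\psi(u)=\min\{1,(u-\mathbb EU)_+/\eta\}$. This function is non-decreasing, $(1/\eta)$-Lipschitz and $[0,1]$-valued. Every real $v$ satisfies $v_+\le\eta/4+v\min\{1,v_+/\eta\}$, so
$$\mathbb E(U-\mathbb EU)_+\le\eta/4+\operatorname{Cov}(U,\psi(U)).\tag{2}$$

**Part (a).** Let $w$ be a patch of $W$ with scope $A$. Take independent samples $\mathbf z,\mathbf v$ and put $\tilde{\mathbf z}=(\mathbf v_A,\mathbf z_{A^c})$. Then
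$$\operatorname{Cov}(w,\psi(U))=\mathbb E\big[w(\mathbf v)\big(\psi(U(\tilde{\mathbf z}))-\psi(U(\mathbf z))\big)\big].$$
Patches whose scopes miss $A$ have the same value at $\tilde{\mathbf z}$ and $\mathbf z$, and all patches are non-negative. Hence
$$U(\tilde{\mathbf z})\ge U(\mathbf z)-\sum_{e:\,A_e\cap A\ne\emptyset}u_e(\mathbf z).$$
By independence, $\operatorname{Cov}(w,\psi(U))\ge-\eta^{-1}\,\mathbb Ew\sum_{i\in A}q_i$. Summing over the patches of $W$ gives
$$\operatorname{Cov}(W,\psi(U))\ge-\frac1\eta\sum_iq_i^2\ge-\frac\tau\eta\sum_iq_i .$$
Also $\operatorname{Cov}(Z,\psi(U))\le\mathbb E(Z-\mathbb EZ)_+$. Subtracting and using (2) proves (a).

**Part (b).** Write $\mu$ for the product measure, and put $\kappa=\mathbb E(U-1)_+$ and $b=1+\kappa\ge\mathbb EU$. A *planting* is the following random operation on a point. With probability $\mathbb Eu_e/b$, overwrite the components in $A_e$ by a sample with density $u_e/\mathbb Eu_e$. With the remaining probability, do nothing.

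One planting turns $\mu$ into the measure with density
$$1+(U-\mathbb EU)/b\le2+(U-1)_+ .\tag{3}$$
This measure is at most $2\mu$ plus a measure of mass $\kappa$. Apply $\ell$ independent plantings in succession to $\mathbf z\sim\mu$, and call the result $\mathbf z^*$. By induction, its law is at most $2^\ell\mu$ plus a measure of mass $(2^\ell-1)\kappa$. Since $\mu(U>2)\le\kappa$,
$$\mathbb P(U(\mathbf z^*)>2)\le2^{\ell+1}\kappa.\tag{4}$$

Let $B_j$ be the set overwritten by planting $j$, and let $\mathbf z^j$ be $\mathbf z$ with only this planting applied. Define
$$G_j=\sum_{e:\,A_e\cap B_j\ne\emptyset}u_e(\mathbf z^j).$$
Let $G_j'$ be the part of this sum in which $A_e$ misses $B_{j'}$ for all $j'\ne j$. The patches in $G_j'$ have the same value at $\mathbf z^j$ and $\mathbf z^*$, and no patch occurs for two indices $j$. Therefore $\sum_jG_j'\le U(\mathbf z^*)$.

Given $\mathbf z$ and planting $j$, a fixed scope meets another planting with probability at most $(\ell-1)k\tau\le\frac12$. Thus, when $G_j>0$, the ratio $G_j'/G_j$ has conditional expectation at least $\frac12$. Moreover, $\min\{1,G_j'\}\ge(G_j'/G_j)\min\{1,G_j\}$. Together with (4), this yields
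$$\frac\ell2\,\mathbb E\min\{1,G_1\}\le\mathbb E\sum_j\min\{1,G_j'\}\le2+\ell\,2^{\ell+1}\kappa .$$

Finally, $U(\mathbf z^1)\le U(\mathbf z)+G_1$. Using the density in (3), we obtain
$$\operatorname{Cov}(U,\psi(U))=b\,\mathbb E\big[\psi(U(\mathbf z^1))-\psi(U(\mathbf z))\big]\le\frac b\eta\,\mathbb E\min\{1,G_1\}\le\frac1\eta\Big(\frac4\ell+2^{\ell+2}\kappa+\kappa\Big).$$
Inserting this into (2) proves (b). ∎

### 3.4 Approximability

We measure what a patch sum still says about the score after the algorithm has stopped by
$$\Delta(U)=\int_0^1\mathbb E\,\big|\operatorname{Cov}(U,f_t\mid\mathcal L)\big|\,dt .$$
Let $\xi\colon[0,1]\to\mathbb R$ be $L$-Lipschitz, possibly depending on $\mathcal L$, with $\mathbb E[\xi(\Phi)\mid\mathcal L]=0$. Since $\xi(\Phi)=\xi(0)+\int_0^1\xi'(t)f_t\,dt$, we have
$$|\mathbb E[U\xi(\Phi)]|\le L\,\Delta(U).\tag{5}$$

**Lemma 7.** Let $U$ and $W$ be patch sums such that $Z=U+W$ has total load at most $k$.

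(a) $\Delta(U)\le3\eta+2\,\mathbb E|Z-1|$.

(b) If all scopes in $U$ have size at most $k$ and $\mathbb E(U-1)_+\le2^{-4/\eta^2}$, then $\Delta(U)\le9\eta$.

*Proof.* For the analysis only, we continue reading after the algorithm stops. Let $Z_i$ be the sum of the patches of $Z$ whose scopes contain $i$. As long as some unread $i$ has $\mathbb E[Z_i\mid\text{current transcript}]>\tau$, read the first such $i$. Let $\mathcal L'$ be the resulting transcript and $Q$ the number of additional reads.

The event that the $j$-th additional read is at position $i$ is determined before that read. Hence
$$\tau\,\mathbb EQ\le\sum_{i,j}\mathbb E\big[\mathbf 1\{\text{read }j\text{ is at }i\}\,Z_i\big]\le\sum_i\mathbb EZ_i\le k.\tag{6}$$

Put $U'=\mathbb E[U\mid\mathcal L']$ and $h=\min\{U',1\}$. With all covariances conditional on $\mathcal L$,
$$\operatorname{Cov}(U,f_t)=\operatorname{Cov}(U,f_t-g_t)+\operatorname{Cov}(h,g_t)+\operatorname{Cov}(U'-h,g_t)+\operatorname{Cov}(U-U',g_t).$$
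We bound the contribution of each term to $\Delta(U)$.

*First term.* The functions $f_t$ and $g_t$ have the same conditional mean. For a patch $u$ with scope $A$ we have, conditionally on $\mathcal L$, that $\mathbb E[ug_t]=\mathbb E[u(\mathbf z)f_t(\mathbf z')]$. If the resampled set misses $A$, this expectation equals $\mathbb E[uf_t]$. For any other resampled set it lies in $[0,\mathbb Eu]$. The two expectations thus differ by at most $\beta|A|\,\mathbb Eu$. The total contribution is at most $\beta k=\eta$.

*Second term.* On a regular transcript, Lemmas 5 and 3(b) bound its integral over $t$ by $\frac12\sqrt\sigma\,\mathbb E[Q\mid\mathcal L]$. On any transcript it is at most $\frac14$ in absolute value. By (6) and Lemma 4, the contribution is at most $\frac12\sqrt\sigma\,k/\tau+\eta/2=\eta$.

*Last two terms.* Since $g_t\in[0,1]$, the third term contributes at most $\mathbb E(U'-1)_+\le\mathbb E(U-1)_+$. Since $U-U'$ has conditional mean zero, the fourth contributes at most $\mathbb E(U-U')_+$.

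Altogether,
$$\Delta(U)\le2\eta+\mathbb E(U-1)_++\mathbb E(U-U')_+.\tag{7}$$

Given $\mathcal L'$, the functions $U$ and $W$ are patch sums in the unread components. Their combined loads are at most $\tau$, and their total load has expectation at most $k$. We can therefore apply Lemma 6 conditionally and then average.

For (a), put $Z'=\mathbb E[Z\mid\mathcal L']$. By Jensen's inequality,
$$\mathbb E(Z-Z')_+\le\mathbb E(Z-1)_++\mathbb E(1-Z')_+\le\mathbb E|Z-1| .$$
Lemma 6(a) gives $\mathbb E(U-U')_+\le\eta/2+\mathbb E|Z-1|$. As $U\le Z$, the claim follows from (7).

For (b), we have $2^{\ell+3}2^{-4/\eta^2}\le\eta^2$. Lemma 6(b) gives $\mathbb E(U-U')_+\le6\eta$. Also $\mathbb E(U-1)_+\le\eta$, so (7) applies again. ∎

We record the resulting comparison in a form that will also serve in Section 4.

**Proposition 8.** Let $Z=\sum_ep_e$ be a patch sum of total load at most $k$. For each $e$, let $m_e$ be a $[0,1]$-valued function of the components in the scope of $p_e$. Then
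$$\mathbb E\operatorname{Var}(\Phi\mid\mathcal L)\le\sum_e\mathbb E\big[p_e(\Phi-m_e)^2\big]+5\,\mathbb E|Z-1|+6\eta .$$

*Proof.* Put $m=\mathbb E[\Phi\mid\mathcal L]$ and $U=\sum_ep_em_e$. Both $U$ and $W=\sum_ep_e(1-m_e)$ are patch sums. From $m_e^2\ge2mm_e-m^2$ we obtain the pointwise inequality
$$\sum_ep_e(\Phi-m_e)^2\ge Z(\Phi^2-m^2)-2U(\Phi-m).\tag{8}$$
The first term on the right has expectation at least $\mathbb E\operatorname{Var}(\Phi\mid\mathcal L)-\mathbb E|Z-1|$. By (5) and Lemma 7(a), $\mathbb E[U(\Phi-m)]\le3\eta+2\,\mathbb E|Z-1|$. ∎

*Proof of Theorem 1.* Only part 3 remains. Take $p_A=\mathbb P(S=A\mid\mathbf x_A)$ and $m_A=\mathbb E[\Phi\mid\mathbf x_A]$. Given $(\mathbf x,S)$, the mean of $\Phi(\mathbf y)$ is $m_S(\mathbf x)=m_S(\mathbf y)$. The mean minimises the squared error, so
$$\sum_A\mathbb E\big[p_A(\Phi-m_A)^2\big]=\mathbb E\big(\Phi(\mathbf y)-m_S(\mathbf y)\big)^2\le\mathbb E\big(\Phi(\mathbf y)-\Phi(\mathbf x)\big)^2=2D(S).\tag{9}$$
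Now apply (1) and Proposition 8 with $\mathbb E|Z-1|\le2\gamma$. ∎

*Proof of Theorem 2.* Take $C=6400$, so that $\gamma:=2^{-C/\varepsilon^2}=2^{-4/\eta^2}$. Keep $m_A$ as above, but now put
$$p_A=\mathbb P(S=A,\ \mathcal E\mid\mathbf x_A),\qquad Z=\sum_{|A|\le k}p_A,\qquad U=\sum_{|A|\le k}p_Am_A .$$
Both $Z$ and $U$ are bounded by the density of $\mathbf y$. Hence both have total load at most $k$, and both exceed $1$ by at most $\gamma$ in expectation. Lemma 7(b), with $W=0$, gives $\Delta(Z),\Delta(U)\le9\eta$.

Replacing $(S,\mathbf x)$ by $(S,\mathbf y)$ changes the expectation of $(D_{\mathbf x}(T)-D_{\mathbf x}(S))\mathbf 1_{\mathcal E}$ by at most $\gamma$. With $m=\mathbb E[\Phi\mid\mathcal L]$ and $v=\operatorname{Var}(\Phi\mid\mathcal L)$, the expectation after this replacement is
$$\mathbb E\Big[Z\,\frac{(\Phi-m)^2+v}2\Big]-\sum_A\mathbb E\big[p_A(\Phi-m_A)^2\big].$$
By (8), this is at most $\mathbb E[Z\xi(\Phi)]+2\,\mathbb E[U(\Phi-m)]$, where
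$$\xi(t)=\tfrac12\big((t-m)^2+v\big)-(t^2-m^2).$$
The function $\xi$ is $2$-Lipschitz on $[0,1]$, and $\mathbb E[\xi(\Phi)\mid\mathcal L]=v-v=0$. By (5), the total is at most $36\eta+\gamma\le\varepsilon$. ∎

## 4 Problem relaxation and dependent features

### 4.1 Continuous masks

The method proposed in [1] uses a mask $\mathbf s\in[0,1]^d$, the rate $\|\mathbf s\|_1$, and the obfuscation
$$\mathbf y=\mathbf s\odot\mathbf x+(\mathbf 1-\mathbf s)\odot\mathbf n$$
with Gaussian noise, where $\odot$ is the component-wise product. Distortion and realism of a random mask are defined as before. Discrete sets compete with these masks too.

**Theorem 9.** Let $\mathcal V$ be Gaussian with positive diagonal covariance, and let $\varepsilon\le\frac12$. Run the algorithm with rate parameter $k^2\ln(3d)/\varepsilon^2$. For every $\gamma$-realistic mask with $\mathbb E\|\mathbf s\|_1\le k$,
$$D(T)\le2D(\mathbf s)+10\gamma+12\varepsilon .$$

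*Proof.* After an affine change in each component, $\mathcal V$ is standard. Put $\theta=\varepsilon^2/(k\ln(3d))$ and $S=\{i:s_i>\theta\}$, so that $\mathbb E|S|\le k/\theta$. Let $\tilde{\mathbf y}=(\mathbf y_S,\mathbf n_{S^c})$.

For $0\le s\le\frac12$, the relative entropy of $\mathcal N(sx,(1-s)^2)$ with respect to $\mathcal N(0,1)$ is
$$\tfrac12s^2(x^2+1)-s-\ln(1-s)\le\tfrac12s^2(x^2+3).$$
By Pinsker's inequality, the laws of $\mathbf y$ and $\tilde{\mathbf y}$ given $(\mathbf x,\mathbf s)$ are within total variation distance
$$\tfrac12\sqrt{\theta\,\|\mathbf s\|_1(\|\mathbf x\|_\infty^2+3)} .$$
From $\mathbb Ee^{x_i^2/4}=\sqrt2$ we get $\mathbb E\|\mathbf x\|_\infty^2+3\le4\ln(3d)$. By Cauchy–Schwarz, the expected distance is at most $\varepsilon$. Replacing $\mathbf y$ by $\tilde{\mathbf y}$ thus adds at most $\varepsilon/2$ to the distortion and $\varepsilon$ to $\gamma$.

On the event $S=A$, the vector $\tilde{\mathbf y}_A$ has a density $p_A$ with respect to the Gaussian measure. Indeed, its components with $s_i=1$ are components of $\mathbf x$, and the others are non-degenerate Gaussians given $(\mathbf x,\mathbf s)$. The components outside $S$ are fresh given $(\mathbf x,\mathbf s,\tilde{\mathbf y}_S)$. So the argument for (9) applies to $\tilde{\mathbf y}$, and Proposition 8 gives the claim. ∎

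### 4.2 Dependent features

For dependent features we follow [5] and draw the obfuscation from the conditional distribution $\mathcal V(\,\cdot\mid\mathbf x_S)$. Definition 1 is otherwise unchanged. Sequential explainers remain honest, and (1) and (9) remain valid.

**Definition 3.** A distribution is *$r$-local* if it is the law of $\mathbf x=G(\boldsymbol\omega)$, where

- the components of $\boldsymbol\omega$ are independent;
- each component of $G$ depends on at most $r$ components of $\boldsymbol\omega$;
- the pair $(\mathbf x,\boldsymbol\omega)$ can also be generated as $(\mathbf x,H(\mathbf x,\boldsymbol\xi))$ with an independent seed $\boldsymbol\xi$, where each component of $H$ depends on at most $r$ components of $\mathbf x$.

Normalising flows with bounded receptive fields in both directions are examples.

**Theorem 10.** Suppose that $d_{\rm TV}(\mathcal V,\mathcal V')\le\varepsilon(d+1)^{-k/\varepsilon}$ for an $r$-local $\mathcal V'$. Given access to $G$, $H$ and samples of $\boldsymbol\omega$, there is a polynomial-time sequential explainer $T$ with $|T|=O(r^6k^5/\varepsilon^8)$ and
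$$D(T)\le2D(S)+10\gamma+19\varepsilon$$
for every $\gamma$-realistic explainer $S$ of rate at most $k$ under $\mathcal V$.

*Proof.* Run the algorithm for $\Phi\circ G$, with rate parameter $2rk$, on the signal $H(\mathbf x,\boldsymbol\xi)$. Let $T$ consist of the components of $\mathbf x$ needed to answer its reads. This explainer is sequential and has the stated size.

Replace $S$ by $\emptyset$ whenever $|S|>k/\varepsilon$. This happens with probability at most $\varepsilon$, so it adds at most $\varepsilon/2$ to the distortion and $\varepsilon$ to $\gamma$. Define $p_A$, $m_A$ and $Z$ for the modified explainer under $\mathcal V$, with $p_A,m_A\in[0,1]$ everywhere. At most $(d+1)^{k/\varepsilon}$ sets $A$ occur. Expectations $\mathbb E'$ under $\mathcal V'$ therefore satisfy
$$\sum_A|A|\,\mathbb E'p_A\le2k,\qquad\mathbb E'|Z-1|\le2\gamma+3\varepsilon,\qquad\sum_A\mathbb E'\big[p_A(\Phi-m_A)^2\big]\le2D(S)+2\varepsilon .$$

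The functions $p_A\circ G$ and $m_A\circ G$ depend on a common set of at most $r|A|$ components of $\boldsymbol\omega$. Thus Proposition 8 applies on the latent space. It shows that the conditional mean $m$ of $\Phi\circ G$, given the latent transcript, satisfies
$$\mathbb E'(\Phi-m)^2\le2D(S)+10\gamma+18\varepsilon .$$
Passing back to $\mathcal V$ costs at most $\varepsilon$. Since $m$ is a function of the transcript of $T$, identity (1) gives $D(T)\le\mathbb E(\Phi-m)^2$. ∎

Now let the features be indexed by a box in $\mathbb Z^a$, with $a$ fixed, as for images. Let $\Lambda_{i,R}$ be the set of sites of $\Lambda$ within $\ell_\infty$-distance $R$ of $i$. Call $\mathcal V$ *exponentially mixing* if there are constants $c_1,c_2>0$ such that, for all $i$, $\Lambda$ and $R$,
$$\mathbb E\,d_{\rm TV}\big(\mathcal V(x_i\in\cdot\mid\mathbf x_\Lambda),\ \mathcal V(x_i\in\cdot\mid\mathbf x_{\Lambda_{i,R}})\big)\le c_1e^{-c_2R}.$$
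This follows from strong spatial mixing, and so holds for Ising and Potts models at high temperature.

**Corollary 11.** Let $\mathcal V$ be exponentially mixing, with oracle access to its single-site conditional distribution functions and their inverses. Then the distortion bound of Theorem 10 is achieved in polynomial time with $|T|\le\operatorname{poly}(k,1/\varepsilon,\log d)$.

*Proof.* Tile the box by cubes of side $R$, and colour each cube by the parities of its $a$ indices. Order the sites colour by colour. Define $\mathcal V'$ by sampling each site from its conditional law given only the earlier sites within distance $R$. Coupling site by site gives $d_{\rm TV}(\mathcal V,\mathcal V')\le dc_1e^{-c_2R}$. This is small enough for some $R=O((k/\varepsilon)\log(2d))$.

Let $F_i$ be the conditional distribution function used at site $i$, and generate $x_i=F_i^{-1}(\omega_i)$ from independent uniform variables $\omega_i$. Distinct cubes of one colour are more than $R$ apart. A chain of dependencies therefore changes cube fewer than $2^a$ times, so $x_i$ depends on $O(R^a)$ components of $\boldsymbol\omega$.

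Conversely, given $\mathbf x$, the $\omega_i$ are independent and uniform on the intervals $[F_i(x_i-),F_i(x_i)]$. Each interval is determined by $O(R^a)$ sites. Hence $\mathcal V'$ is $O(R^a)$-local. ∎

Coding a mixing field locally by independent variables is a classical idea [19]. It has also been used to transfer learning algorithms to dependent data [20].

## 5 Examples

Two examples show that the distortion bound of Theorem 1 has the right form. In both, $\mathcal V$ is uniform on $[0,1]^d$, and the components are split into a short *head* and a long *tail*. Let $\nu_\alpha$ indicate that the fractional part of the sum of the tail is below $\alpha$. This bit remains Bernoulli($\alpha$) after conditioning on all but one tail component.

Suppose that $\Phi$ depends only on the head and on $\nu_\alpha$. An honest explainer $T$ has $D(T)=\sum_A\mathbb E[p_A(\Phi-m_A)^2]$ and $\sum_Ap_A=1$. If $A$ misses a tail component, conditioning on all other components bounds its term from below by $\mathbb E[p_A\operatorname{Var}(\Phi\mid\text{head})]$. Hence
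$$D(T)\ge\mathbb E\operatorname{Var}(\Phi\mid\text{head})-\frac{\mathbb E|T|}{4\,|\text{tail}|}.\tag{10}$$
For a fixed head and rate $o(d)$, the last term vanishes as $d\to\infty$.

**The term in $\gamma$.** The head consists of a gate and $8h$ voters. Let $K$ count the voters above $\frac12$. If the gate exceeds $\gamma$, put $\Phi=0$. Otherwise put
$$\Phi=\begin{cases}1,&K\ge5h,\\0,&K\le3h,\\\nu_{1/2},&3h<K<5h.\end{cases}$$
Consider the explainer that keeps the gate and, if the gate is at most $\gamma$, also keeps $3h$ voters. It chooses voters above $\frac12$ when $\Phi(\mathbf x)=1$, and below $\frac12$ otherwise. Enough such voters exist almost surely.

This explainer is $\gamma$-realistic, has rate at most $3h+1$, and has distortion $e^{-\Omega(h)}$ by Hoeffding's inequality. By (10), every honest explainer of rate $o(d)$ has distortion at least $\gamma/4-e^{-\Omega(h)}-o(1)$.

The case $\gamma=1$ shows why a constraint is needed. The explanation is short and almost free of distortion, although the decision is almost always made by the tail, which it never mentions.

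**The factor two.** The head has $h$ components. Call a head component *special* if it is at most $h^{-1/2}$, and let $K$ count the special components. Put $\Phi=K+\nu_\alpha\bmod2$. The explainer keeps the whole head, except that it drops one uniformly chosen special component when $\nu_\alpha(\mathbf x)=1$ and $K\ge1$.

As $h\to\infty$, the parity of $K(\mathbf y)$ equals $\Phi(\mathbf x)$ with probability $1-o(1)$. The distortion is therefore $\alpha/2+o(1)$. By symmetry, the law of $\mathbf y$ given $K(\mathbf y)$ is the same as under $\mathcal V$. The law of $K(\mathbf y)$ is a mixture of those of $K$ and $(K-1)_+$, and $K$ is binomial with diverging variance. So the explainer is $o(1)$-realistic.

By (10), honest explainers of rate $o(d)$ have distortion at least $\alpha(1-\alpha)-o(1)$. The ratio approaches $2$ as $\alpha\to0$.

## 6 Conclusion

For independent or exponentially mixing features, every realistic explanation method can be matched by a polynomial-time honest one, up to a polynomial loss in rate and the stated loss in distortion. No assumption on the network is needed. A method that substantially outperforms this bound must produce obfuscations that are statistically distinguishable from data.

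The guarantees concern inputs drawn from the reference distribution, so they are consistent with the worst-case hardness in [1]. They give little when a legitimate explanation moves the distribution, as can happen when one satisfied term of a large disjunction is kept. We have not shown that the exponent five is optimal, and the best achievable loss in rate remains open.
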